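# The Exact Minimax Risk of Feature Selection and Classification in High-Dimensional Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two Gaussian classes with a common, unknown and otherwise arbitrary covariance matrix, when the discriminant direction has $s$ nonzero coordinates out of $p$. Existing theory gives rates of convergence under eigenvalue conditions. We determine the minimax risk itself. If the Bayes error is $\Phi(-\Delta)$, the smallest error that can be guaranteed from $n$ observations is $\Phi(-\Delta_*)$, where
$$\log\frac{1+\Delta^2}{1+\Delta_*^2}\ \sim\ \min\Big\{\frac{2s\log(p/s)}{n},\ \log(1+\Delta^2)\Big\}.$$
The formula covers sample sizes of order $s\log(p/s)$ or larger, and separations that diverge at any rate $o(\sqrt n)$. It gives the sharp constant in the excess risk, the threshold for beating random guessing, and the optimal error exponent. The upper bound comes from a finite-sample oracle inequality for a new selection procedure. The lower bound applies to all classifiers. We also show that an optimal procedure must select many more than $s$ features. In the consistent regime, a budget of $Bs$ features multiplies the minimax loss by exactly $1+1/B$, and exhaustive search loses a factor of at least four.

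**Keywords:** high-dimensional statistics; discriminant analysis; variable selection; sharp minimax risk

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$ and wish to predict the label of a new point. The two labels are equally likely, and
$$X\mid Y\sim N(Y\mu,\Sigma),\tag{1.1}$$
with $\mu$ and $\Sigma\succ0$ unknown. We place the midpoint of the class means at the origin and remove this convention in §6.1. The Bayes rule is $\operatorname{sgn}(\beta'x)$, where $\beta=\Sigma^{-1}\mu$. Its error is $\Phi(-\Delta)$, where $\Delta^2=\mu'\Sigma^{-1}\mu$.

Fisher's rule breaks down when $p$ is much larger than $n$ (Bickel and Levina, 2004). Cai and Liu (2011), Fan, Feng and Tong (2012), and Mai, Zou and Yuan (2012) restored consistency by assuming that $\beta$ has at most $s$ nonzero entries. Kolar and Liu (2013) studied recovery of the support of $\beta$. They analyzed the $\ell_1$-penalized estimator of Mai et al. under an irrepresentable condition and a lower bound on the nonzero coefficients, and used exhaustive search as a benchmark. They deduced risk consistency from support recovery, conjectured that much weaker conditions suffice, and left open the sample analysis of approximately sparse directions.

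The closest later result is due to Cai and Zhang (2019). For covariance matrices with bounded eigenvalues, they showed that the minimax excess risk has order $s\log p/n$ when $\Delta$ is bounded. They also gave bounds for diverging $\Delta$ when $\Delta^2s\log p/n\to0$. Sharp boundaries are known in rare and weak signal models with identity covariance or sparse precision matrix (Ingster, Pouet and Tsybakov, 2009; Fan, Jin and Yao, 2013).

The picture in regression with Gaussian design is similar. The sharp minimax constant is known for isotropic designs when $s\log p=o(n)$ (Su and Candès, 2016). Verzelen (2012) showed that the risk grows exponentially in $s\log(p/s)/n$, without identifying the exponent. Reeves, Xu and Zadik (2019) found a sharp all-or-nothing threshold for binary coefficients and isotropic design. For correlated designs, Gao and Aragam (2025) give the order of the sample size for exact support recovery.

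In this paper we ask how much discriminating power a procedure can retain when sparsity is the only assumption.

### 1.1 Main Results

For $S\subseteq[p]$, let
$$\Delta_S^2=\mu_S'\Sigma_{SS}^{-1}\mu_S,\qquad I(S)=\log(1+\Delta_S^2).$$
The best rule that uses only the features in $S$ has error $\Phi(-\Delta_S)$. We call $I(S)$ the information in $S$. On this scale the cost of not knowing the model is
$$\epsilon=\frac{2s\log(p/s)}{n}.$$

1. A procedure that selects $O(s)$ features retains the information of the best $s$ features, less $(1+o(1))\epsilon$. This holds for every $\mu$ and $\Sigma$ (Theorem 1).
2. No linear rule can guarantee more, at any signal strength (Theorem 2).
3. Nonlinear classifiers do no better, which gives the formula in the abstract (Theorem 3).
4. When $\epsilon\to0$ and at most $Bs$ features may be selected, the minimax loss is $(1+1/B+o(1))\epsilon$. Exhaustive search loses at least $(4-o(1))\epsilon$ (Theorem 4).

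The selection procedure uses exponential weights, and its analysis tracks the total weight, as for progressive mixtures (Yang, 2000; Catoni, 2004). The new step is to score each candidate set conditionally on all sets drawn so far. A candidate can then gain weight in only two ways: by chance, which a null distribution controls, or by carrying new information, which can be used only once. This gives the sharp constant without estimating $\Sigma$.

We analyze the procedure in §2 and give the lower bounds in §3. Exhaustive search is treated in §4. Consequences and limitations are discussed in §5 and §6. The remaining proofs are in the appendix.

### 1.2 Notation

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The class $\Theta(s,\Delta)$ consists of all $(\mu,\Sigma)$ with $\Sigma\succ0$, $\|\Sigma^{-1}\mu\|_0\le s$ and $\mu'\Sigma^{-1}\mu=\Delta^2$. We put
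$$L=s\log(p/s),\qquad H=\log\binom ps,\qquad \epsilon_*=\min\{\epsilon,\log(1+\Delta^2)\}.$$
Limits are taken as $n\to\infty$, and $p$, $s$, $\Delta$ may depend on $n$. If $p/s\to\infty$, then $L\to\infty$, $s=o(L)$ and $H\sim L$. Procedures may be randomized. Positive constants $c$ and $C$ may change from line to line.

## 2 An Oracle Inequality for Weighted Forward Selection

### 2.1 Population Version Analysis

The rule $\operatorname{sgn}(w'x)$ has error $\Phi(-\Delta(w))$, where $\Delta(w)=w'\mu/(w'\Sigma w)^{1/2}$ and $\Delta(0)=0$. Define
$$I(w)=\log(1+\Delta(w)_+^2),\qquad \mathrm{MSE}(w)=E(Y-w'X)^2=(1-w'\mu)^2+w'\Sigma w.$$
Minimizing first over the scale of $w$ and then over its direction gives
$$\min_{c\ge0}\mathrm{MSE}(cw)=e^{-I(w)},\qquad \min_{\operatorname{supp}(w)\subseteq S}\mathrm{MSE}(w)=e^{-I(S)}.\tag{2.1}$$

Now replace the label in (1.1) by a Gaussian variable:
$$V\sim N(0,1),\qquad X\mid V\sim N(V\mu,\Sigma).\tag{2.2}$$
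The second moments do not change. Hence (2.2) is a linear regression of $V$ on a Gaussian design, with coefficient $w^*=\beta/(1+\Delta^2)$ and noise variance $1/(1+\Delta^2)$. Every nondegenerate centered Gaussian pair $(V,X)$ with $\operatorname{Var}V=1$ has this form. We call draws from (2.2) regression observations.

The algebraic link between the two models goes back to Fisher (1936). Their samples can also be converted into each other, by the rotation used to compare linear normal experiments (Hansen and Torgersen, 1974).

**Lemma 1.** *The following conversions require no knowledge of $(\mu,\Sigma)$.*

*(a) If $N<n$, then $n$ labelled observations yield $N$ regression observations, up to total variation error $P(\chi^2_N>n)$.*

*(b) If $N>n$, then $N$ regression observations yield $n$ labelled observations, up to total variation error $P(\chi_N^2<n)$.*

Both errors are exponentially small in $n$ when $N/n$ stays away from one.

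### 2.2 Sample Version Analysis

Given a block of regression observations, let $\mathrm{RSS}(U)$ be the residual sum of squares of $V$ on $X_U$, without intercept. The population gain and the sample gain from adding $S$ to $U$ are
$$g(S\mid U)=I(U\cup S)-I(U),\qquad \hat g(S\mid U)=\log\frac{\mathrm{RSS}(U)}{\mathrm{RSS}(U\cup S)}.$$

Fix $\delta\in(0,1/10)$ and let $K=\lceil\delta^{-3}\rceil$. Use Lemma 1 to produce three auxiliary blocks of size $m_0=\lfloor\delta n\rfloor$ and $K$ main blocks of size $m=\lfloor(1-4\delta)n/K\rfloor$. Put $d=m-(K+2)s$. In the following steps, $S$ ranges over sets of size $s$.

1. **Initialization.** Let $A_1$ maximize $\hat g(S\mid\emptyset)$ on the first auxiliary block, and let $A_2$ maximize $\hat g(S\mid A_1)$ on the second. Set $U_0=A_1\cup A_2$ and $\omega_0(S)=1$.
2. **Weighted selection.** For $k=1,\dots,K$, compute on the $k$th main block
$$\omega_k(S)=\omega_{k-1}(S)\exp\{\tfrac12(1-\delta)d\,\hat g_k(S\mid U_{k-1})\}.$$
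Draw $S_k$ with probability proportional to $\omega_k$, and set $U_k=U_{k-1}\cup S_k$.
3. **Refitting.** Let $\hat w$ be the least squares fit on the features $U_K$, computed on the third auxiliary block.

**Theorem 1.** *For every $\eta>0$ there are $\delta$ and $C$, depending only on $\eta$, with the following property. Let $n\ge Cs$, and let $\mu$ and $\Sigma\succ0$ be arbitrary. Then $|U_K|\le Cs$ and, for every $x\ge0$,*
$$I(U_K)\ \ge\ I(\hat w)\ \ge\ -\log\mathrm{MSE}(\hat w)\ \ge\ \max_{|T|=s}I(T)-\frac{2(1+\eta)H+C(s+x)}{n}$$
*with probability at least $1-7e^{-x}-e^{-n/C}$. The term $e^{-n/C}$ is absent if the blocks are exact regression samples.*

The theorem does not assume that $\beta$ is sparse, so it covers approximately sparse directions. It also does not require $H=O(n)$.

### 2.3 Proof of the Oracle Inequality

The proof rests on the following bounds for the sample gain.

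**Lemma 2.** *Let $U$ and $S$ be fixed, and consider a block of $m$ regression observations. For $0<d\le m-|U\cup S|$ and $0<\theta<1$,*
$$E\exp\{\tfrac{\theta d}2\,\hat g(S\mid U)\}\le(1-\theta)^{-|S|}\exp\Big\{\frac{\theta d\,g(S\mid U)}{2(1-\theta)}\Big\},\tag{2.3}$$
$$E\exp\{-\tfrac{\theta d}2\,\hat g(S\mid U)\}\le\exp\Big\{-\frac{\theta d\,g(S\mid U)}{2(1+\theta)}\Big\}.\tag{2.4}$$

The blocks contain at most $(1-\delta)n$ observations. By Lemma 1, we may treat them as exact at a cost of $e^{-n/C}$. The first two inequalities of the theorem follow from (2.1). For the third, fix $T$ with $|T|=s$.

**Step 1: initialization.** We show that two rounds of search give the right order of loss. The idea is close to that of the star algorithm of Audibert (2007).

Apply Lemma 2 with $\theta=1/3$ and with $m_0-2s\ge\delta n/2$ in place of $d$. Let $\tau=12(H+s+x)/(\delta n)$. For a fixed pair of sets, each of the inequalities
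$$\tfrac34g-\tau\le\hat g\le\tfrac32g+\tau$$
fails with probability at most $e^{-H-x}$.

On the first block, $\mathrm{RSS}(A_1)\le\mathrm{RSS}(T)$, so $\hat g(T\mid A_1)\le\hat g(A_1\mid T)$. On the second block, which is independent of $A_1$, we have $\hat g(T\mid A_1)\le\hat g(A_2\mid A_1)$. Union bounds over $S$ therefore give, with probability at least $1-4e^{-x}$,
$$\min\{g(A_1\mid T),\ g(A_2\mid A_1)\}\ge\tfrac12g(T\mid A_1)-\tfrac43\tau.$$
On this event,
$$I(T)-I(U_0)=g(T\mid A_1)-g(A_1\mid T)-g(A_2\mid A_1)\le\frac{32(H+s+x)}{\delta n}.\tag{2.5}$$

**Step 2: weighted selection.** Write $W_k=\sum_S\omega_k(S)$ and $g_k(S)=g(S\mid U_{k-1})$. Condition on everything before block $k$. Averaging over the draw of $S_k$, and then applying (2.3) with $\theta=1-\delta$, gives
$$E\big[W_ke^{-d\,g_k(S_k)/(2\delta)}\big]=\sum_SE[\omega_k(S)]\,e^{-d\,g_k(S)/(2\delta)}\le\delta^{-s}W_{k-1}.$$
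The gains of the selected sets telescope, because $g_k(S_k)=I(U_k)-I(U_{k-1})$. Hence
$$\delta^{ks}\,W_k\exp\Big\{-\frac d{2\delta}\big(I(U_k)-I(U_0)\big)\Big\}$$
is a nonnegative supermartingale that starts at $e^H$. With probability at least $1-e^{-x}$,
$$\log W_K\le H+Ks\log(1/\delta)+x+\frac d{2\delta}\big(I(U_K)-I(U_0)\big).\tag{2.6}$$

Next, apply (2.4) with $\theta=\delta$ to $T$, conditionally on the past in each block. With probability at least $1-e^{-x}$,
$$\sum_k\hat g_k(T\mid U_{k-1})\ge\frac1{1+\delta}\sum_kg_k(T)-\frac{2x}{\delta d}.\tag{2.7}$$

Let $D=I(T)-I(U_K)$. We may assume that $D>0$. Monotonicity of $I$ gives $g_k(T)\ge D$ for every $k$, and $I(U_K)-I(U_0)\le I(T)-I(U_0)$. Combining (2.5)–(2.7) with $W_K\ge\omega_K(T)$ and $d\le\delta^3n$, we obtain
$$\frac{1-\delta}{1+\delta}\,\frac{Kd}2\,D\le H+Ks\log(1/\delta)+(1+\delta^{-1})x+16\delta(H+s+x).$$
For $C$ large enough, $Kd\ge(1-5\delta)n$. Taking $\delta$ small now gives $D\le\{2(1+\eta)H+C(s+x)\}/n$.

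**Step 3: refitting.** Condition on $U_K$, and let $u=|U_K|$. The standard law of the least squares error under Gaussian design is
$$\mathrm{MSE}(\hat w)\overset{d}=e^{-I(U_K)}\big(1+\chi^2_u/\chi^2_{m_0-u+1}\big),$$
with independent chi-square variables. The last factor is the reciprocal of a $\mathrm{Beta}(a,u/2)$ variable with $a=(m_0-u+1)/2$. By (C.1) with $t=a/2$, its logarithm is at most $2(u+x)/a\le C(s+x)/n$ with probability at least $1-e^{-x}$. This proves Theorem 1. ∎

## 3 Lower Bound

For linear rules, Theorem 1 is sharp at every signal strength.

**Theorem 2.** *Let $p/s\to\infty$ and $s=o(n)$, and let $\Delta>0$ be any sequence. Write $\ell(w)=\log(1+\Delta^2)-I(w)$ and fix $\eta>0$. For a suitable $\delta$, the procedure of §2.2 satisfies*
$$\inf_{\Theta(s,\Delta)}P\{\ell(\hat w)\le(1+\eta)\epsilon_*\}\to1.$$
*Every estimator $\tilde w$, sparse or not, satisfies*
$$\sup_{\Theta(s,\Delta)}P\{\ell(\tilde w)\ge(1-\eta)\epsilon_*\}\to1.$$

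Now let $\hat h$ range over all classifiers built from the sample, and define $\Delta_*\in[0,\Delta]$ by
$$\mathcal R^*=\inf_{\hat h}\sup_{\Theta(s,\Delta)}P\{\hat h(X)\ne Y\}=\Phi(-\Delta_*).$$
The probability covers both the sample and the new point.

**Theorem 3.** *Suppose that $p/s\to\infty$, $\epsilon=O(1)$, $\liminf\Delta>0$ and $\Delta^2=o(n)$. Then*
$$\log\frac{1+\Delta^2}{1+\Delta_*^2}=(1+o(1))\,\epsilon_*.$$

Both lower bounds use the following family. Fix $\eta\in(0,1/4)$, and put $\lambda=(1-2\eta)\epsilon_*$ and $\rho=(1-e^{-\lambda})^{1/2}$. Choose $\Delta_0,\Delta_1\ge0$ with
$$1+\Delta^2=\Delta_1^2+(1+\Delta_0^2)e^{\lambda}.\tag{3.1}$$
We take $\Delta_1=0$, except in the proof of Theorem 3. Let $\sigma_0=(1+\Delta_0^2)^{-1/2}$ and $a=\sigma_0\Delta_0$. For $|T|=s$, let $v_T=s^{-1/2}\mathbf 1_T$.

With independent standard Gaussian variables $G_0,\xi\in\mathbb R$ and $Z\in\mathbb R^p$, set
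$$V=aG_0+\sigma_0R,\qquad R=\rho\,v_T'Z+(1-\rho^2)^{1/2}\xi.\tag{3.2}$$
Given $Y=y$, let $(G_0,Z)$ have its conditional law given $V=y$. Append a conditionally independent feature $G_1\sim N(y\Delta_1,1)$. By §2.1 and (3.1), the vector $(G_1,G_0,Z)$ follows (1.1) with separation $\Delta$.

Its Bayes score has the form $F+c\,v_T'Z$, where $F$ is a linear combination of $G_0$ and $G_1$, and $c>0$. The coefficients of $F$ and the number $c$ do not depend on $T$. The observed features are
$$X_j=F+c\sqrt s\,Z_j,\qquad j\in[p].\tag{3.3}$$
Their covariance is positive definite, and their average over $T$ is the Bayes score. The resulting model therefore lies in $\Theta(s,\Delta)$, with $\beta=\mathbf 1_T/s$.

Let $T$ be uniformly distributed. Let $\mathcal D$ consist of $N=\lfloor(1+\eta)n\rfloor$ independent copies of $(V,G_0,Z)$, and let $\pi$ be the posterior distribution of $T$. By Lemma 1, the labelled sample can be simulated from $\mathcal D$ with error $e^{-cn}$. It thus suffices to bound procedures that see $\mathcal D$.

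**Lemma 3.** *Suppose that $p/s\to\infty$. For each $\alpha\in(0,1)$, with probability tending to one,*
$$\pi\{S:|S\cap T|\ge\alpha s\}\le e^{-\alpha\eta L/4}.$$

This is a form of the impossibility half of the all-or-nothing phenomenon of Reeves, Xu and Zadik (2019). We prove it directly, since we need every signal level and every $s=o(p)$.

## 4 Exhaustive Search Decoder

The decoder of Kolar and Liu (2013) returns the set of size $s$ with the largest sample Mahalanobis distance. In model (1.1), this is the set that minimizes the residual sum of squares of $Y$ on $X_S$. Our procedure returns a larger set. The next theorem shows that this is necessary, and gives the price of each budget. For a set $U$, let $\ell(U)=\log(1+\Delta^2)-I(U)$.

**Theorem 4.** *Fix $\Delta>0$ and an integer $B\ge1$. Suppose that $p/s\to\infty$ and $\epsilon\to0$.*

*(a) Over all selectors $\hat U$ with $|\hat U|\le Bs$,*
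$$\inf_{\hat U}\sup_{\Theta(s,\Delta)}E\,\ell(\hat U)=\Big(1+\frac1B+o(1)\Big)\epsilon.$$

*(b) The exhaustive search decoder $\hat T$ satisfies $\sup_{\Theta(s,\Delta)}E\,\ell(\hat T)\ge(4-o(1))\epsilon$.*

Thus, to guarantee a given small loss, exhaustive search needs at least twice as many observations as the best selector of $s$ features. It needs at least four times as many as the procedure of §2, in the limit $\delta\to0$.

## 5 Implications of Our Results

The first four statements below are made under the assumptions of Theorem 3.

**Excess risk.** If $\Delta$ is fixed and $\epsilon\to0$, then $\Delta^2-\Delta_*^2\sim(1+\Delta^2)\epsilon$. Hence
$$\mathcal R^*-\Phi(-\Delta)\ \sim\ \frac{(1+\Delta^2)\varphi(\Delta)}{\Delta}\cdot\frac{s\log(p/s)}n.$$

**Beating random guessing.** If $\Delta$ is fixed and $\epsilon\to\epsilon_0$, then
$$\mathcal R^*\to\Phi\Big(-\sqrt{\big((1+\Delta^2)e^{-\epsilon_0}-1\big)_+}\Big).$$
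The sharp threshold for doing better than chance is therefore $n=2s\log(p/s)/\log(1+\Delta^2)$.

**Error exponent.** If $\Delta\to\infty$, then
$$\frac{\log\mathcal R^*}{\log\Phi(-\Delta)}\ \sim\ (s/p)^{2s/n}.$$

**Risk consistency.** By (C.3), $\log\{\mathcal R^*/\Phi(-\Delta)\}\asymp\Delta^2-\Delta_*^2\asymp\Delta^2\epsilon$. Therefore
$$\mathcal R^*/\Phi(-\Delta)\to1\quad\text{if and only if}\quad\Delta^2s\log(p/s)=o(n).$$
This identifies the weakest condition for the ratio consistency studied by Kolar and Liu. It concerns the best procedure, and makes no claim about their $\ell_1$ estimator.

**Bounded eigenvalues.** Suppose also that $s\to\infty$. The lower bound of Theorem 3 is proved for classifiers that see $(G_1,G_0,Z)$. We may therefore use $(G_1,G_0/\sigma_0,Z)$ as the features, with $(s-2,p-2)$ in place of $(s,p)$.

Their within-class covariance is the identity except on a plane. There it has diagonal entries $1$ and $1-\rho^2+a^2\rho^2$, and off-diagonal entry $-a\rho$. Its eigenvalues lie in $[e^{-\epsilon}/2,2]$ and tend to one if $\epsilon\to0$. Theorem 3 thus remains true when the eigenvalues of $\Sigma$ are restricted to $[1/M,M]$ with $M\ge2e^{\epsilon}$. If $\epsilon\to0$, any fixed $M>1$ suffices.

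**Regression.** The proofs of Theorems 1 and 2 work with regression samples, and the procedure is equivariant under scaling of the response. Consider $s$-sparse regression with a nondegenerate centered Gaussian design of unknown covariance, and with unknown noise variance $\sigma^2$. If $p/s\to\infty$ and $s=o(n)$, the smallest excess prediction error that can be guaranteed with probability tending to one is
$$\sigma^2\big\{(p/s)^{(2+o(1))s/n}-1\big\}.$$
This identifies the exponent in the bounds of Verzelen (2012).

## 6 Discussion

### 6.1 Unknown Midpoint

Suppose that the class means are $\mu_0\pm\mu$ with $\mu_0$ unknown, and that each class has $n/2$ observations. A rotation separates the overall mean $\bar X\sim N(\mu_0,\Sigma/n)$ from $n-1$ rows that are independent of it and free of $\mu_0$. The proof of Lemma 1 applies to these rows, so Theorem 1 is unchanged.

Given $\hat w$, the rule $\operatorname{sgn}(\hat w'(x-\bar X))$ has mean error $\Phi(-\Delta(\hat w)/\sqrt{1+1/n})$. The additional loss of information is $O(1/n)=o(\epsilon)$. The lower bounds hold in the submodel $\mu_0=0$. Hence Theorems 2 and 3 are also unchanged.

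### 6.2 Limitations

Like exhaustive search, our procedure visits all $\binom ps$ subsets, and we have not optimized its constants. There is evidence that, for arbitrary covariance, polynomial-time regression methods need at least about $s^2$ observations (Buhai, Ding and Tiegel, 2024; Kelner, Koehler, Meka and Rohatgi, 2024). We therefore do not expect an efficient procedure to attain the minimax risk over the whole class.

We do not treat $s\asymp p$. When $\epsilon\to\infty$ or $\Delta^2\gtrsim n$, Theorem 2 settles the problem for linear rules only.

## Appendix A. Proofs of Main Results

### A.1 Proofs of Results in Section 2

*Proof of Lemma 1.* In both models the data matrix is $y\mu'+E$. Here $y\in\mathbb R^k$ is the observed response, and $E$ is independent of $y$ with independent $N(0,\Sigma)$ rows.

Draw a response $\tilde y$ of length $\tilde k<k$ from the target model. If $\|\tilde y\|_2\le\|y\|_2$, extend $\tilde y$ to a vector of $\mathbb R^k$ with norm $\|y\|_2$, and choose an orthogonal matrix $O$ that maps $y$ to this vector. Given $(y,\tilde y)$, the matrix $OE$ has the law of $E$. The first $\tilde k$ rows of $O(y\mu'+E)$ therefore have the required conditional law. The construction fails only if $\|\tilde y\|_2>\|y\|_2$, and this event has the stated probability. ∎

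*Proof of Lemma 2.* Let $k=|S\setminus U|$. The case $k=0$ is trivial. Otherwise put $h=(m-|U|)/2$, $a=h-k/2$ and $r=1-e^{-g}$.

Projecting out the columns of $X_U$ leaves $2h$ independent Gaussian observations with $k$ regressors. By (2.1), their squared multiple correlation is $r$. Given the regressors, the normalized explained and residual sums of squares are independent, with laws $\chi^2_k(\Lambda)$ and $\chi^2_{2a}$. Moreover, $\Lambda\sim(e^g-1)\chi^2_{2h}$.

The Poisson representation of the noncentral chi-square law gives the classical mixture (Gurland, 1968)
$$e^{-\hat g}\mid J\sim\mathrm{Beta}(a,k/2+J),\qquad P(J=j)=\frac{(h)_j}{j!}r^j(1-r)^h,$$
where $(h)_j$ is the rising factorial. For $t<a$, let $b(t)=E\,\mathrm{Beta}(a,k/2)^{-t}$. Then $E[e^{t\hat g}\mid J]=b(t)(h)_J/(h-t)_J$. For either sign of $t$ and every $i\ge0$,
$$\frac{(h+i)^2}{h+i-t}=h+i+t+\frac{t^2}{h+i-t}\le i+\frac{h^2}{h-t}.$$
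Thus $(h)_j^2/(h-t)_j\le(h^2/(h-t))_j$, and the binomial series gives
$$Ee^{t\hat g}\le b(t)(1-r)^{h-h^2/(h-t)}=b(t)\exp\Big\{\frac{tg}{1-t/h}\Big\}.$$
Take $t=\pm\theta d/2$, so that $|t|/h\le|t|/a\le\theta$. Use (C.1) for $t>0$, and $b(t)\le1$ for $t<0$. ∎

We record a consequence of Theorem 1. Let $p/s\to\infty$ and $s=o(n)$, and define
$$\zeta=\big[\log\{(1+\Delta^2)\mathrm{MSE}(\hat w)\}-(1+2\eta)\epsilon\big]_+.$$
For exact regression samples and all large $n$, uniformly over $\Theta(s,\Delta)$,
$$P(\zeta>Cx/n)\le7e^{-x}\qquad\text{for all }x\ge0.\tag{A.1}$$

### A.2 Proof of Lemma 3

We repeatedly use the convexity bound
$$1-u\rho^2\ge e^{-u\lambda},\qquad0\le u\le1.\tag{A.2}$$
Note also that $N\lambda/2\le(1-\eta)L$.

The data determine the values $R_i$. For $|A|\le s$, put $\rho_A^2=\rho^2|A|/s$ and
$$\Lambda_A=\prod_{i=1}^N\frac{1}{\sqrt{1-\rho_A^2}\,\varphi(R_i)}\ \varphi\bigg(\frac{R_i-\rho s^{-1/2}\sum_{j\in A}Z_{ij}}{\sqrt{1-\rho_A^2}}\bigg).$$
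For $|S|=s$, the variable $\Lambda_S$ is the likelihood ratio against the law under which $R$, $G_0$ and $Z$ are independent standard Gaussians. Let $\bar\Lambda$ be its average over $S$. The posterior mass in the lemma equals $\Xi/\bar\Lambda$, where
$$\Xi=\binom ps^{-1}\sum_{|S\cap T|\ge\alpha s}\Lambda_S.$$
Since $\bar\Lambda$ is the density of the data, $P(\bar\Lambda\le u)\le u$ for all $u>0$.

Fix $T$. Integrating out the columns outside $T$ gives $E[\Lambda_S\mid R,Z_T]=\Lambda_{S\cap T}$. The fraction of sets $S$ that contain a given $A$ is at most $(s/p)^{|A|}$. Hence
$$E[\Xi\mid R,Z_T]\le\sum_{A\subseteq T,\ |A|\ge\alpha s}e^{-L|A|/s}\Lambda_A.\tag{A.3}$$

For $A\subseteq T$, diagonalizing a bivariate Gaussian with correlation $\rho_A$ gives
$$\log\Lambda_A=-\tfrac N2\log(1-\rho_A^2)+F_A,\qquad F_A\overset d=\tfrac12\rho_A(\chi^2_N-\tilde\chi^2_N),$$
with independent chi-square variables. By (A.2), the first term is at most $(1-\eta)L|A|/s$. For $0\le t\le1$, the same bound gives
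$$Ee^{tF_A}=(1-t^2\rho_A^2)^{-N/2}\le e^{t^2L}.$$

Take $t=\alpha\eta/4$. With probability at least $1-2^se^{-t^2L}\to1$, all $F_A$ are at most $\alpha\eta L/2$. The right side of (A.3) is then at most $2^se^{-\alpha\eta L/2}$. By Markov's inequality and $s=o(L)$, we have $\Xi\le e^{-3\alpha\eta L/8}$ with probability tending to one. Also $\bar\Lambda\ge e^{-\alpha\eta L/8}$ with probability tending to one. ∎

### A.3 Proof of Theorem 2

The upper bound follows from (A.1) with $x=\sqrt L$, together with $\ell(\hat w)\le\log(1+\Delta^2)$.

For the lower bound, let $z$ be any unit vector computed from $\mathcal D$. Since $v_S'v_T=|S\cap T|/s$, Lemma 3 gives
$$E(z'v_T)^2\le E\Big\|\sum_S\pi(S)v_Sv_S'\Big\|_F\le\Big(E\sum_S\pi(S)\frac{|S\cap T|^2}{s^2}\Big)^{1/2}\to0.\tag{A.4}$$
By (3.3), $\tilde w'X$ is a linear combination of $G_0$ and $z'Z$ for such a vector $z$. The residual variance of $V$ on these two variables is $\sigma_0^2(1-\rho^2(z'v_T)^2)$. Equations (2.1), (3.1) and (A.2) now give
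$$\ell(\tilde w)\ge\lambda\big(1-(z'v_T)^2\big)=(1-2\eta-o_P(1))\epsilon_*.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4

Write $\sigma^2=1/(1+\Delta^2)$. The loss is bounded, so events of probability $e^{-cn}=o(\epsilon)$ may be ignored.

*Lower bound in (a).* After rescaling, (3.3) reads $X_j=aG_0+b\sqrt sZ_j$. Here $b^2=\sigma^2(e^\lambda-1)\to0$, and $a$ is bounded away from zero. Put $q=|\hat U\cap T|/s$. Applying (A.4) to the normalized indicator of $\hat U$ shows that $Eq\to0$.

Let $w$ be supported on $\hat U$, and put $u=\sum_jw_j$. Then $|w'v_T|\le\sqrt q\|w\|_2$ and $s\|w\|_2^2\ge u^2/B$. Therefore
$$\begin{aligned}\mathrm{MSE}(w)-\sigma^2&=a^2(1-u)^2+b^2\|v_T-\sqrt s\,w\|_2^2\\&\ge(1-\sqrt q)\{a^2(1-u)^2+b^2(1+u^2/B)\}.\end{aligned}$$
The minimum over $u$ of the expression in braces is $(1+1/B-o(1))b^2$. Hence $E\ell(\hat U)\ge(1+1/B-o(1))\lambda$. Now let $\eta\to0$.

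*Upper bound in (a).* We sparsify $\hat w$ by Maurey's sampling argument (Pisier, 1981). Let $\|w\|^2=E(w'X)^2$, so that $\mathrm{MSE}(w)=\sigma^2+\|w-w^*\|^2$. Let $\|\cdot\|_n$ be the empirical version of this norm on the regression sample.

Since $\epsilon\to0$, the usual bounds on Gaussian singular values and a union bound show the following. With probability at least $1-e^{-cn}$, the ratio $\|w\|_n^2/\|w\|^2$ lies in $[1-\eta,1+\eta]$ for all nonzero $(C+B+1)s$-sparse vectors.

Put $r^2=(1+4\eta)\sigma^2\epsilon$. Let $\mathcal K$ be the set of $s$-sparse vectors within empirical distance $r$ of $\hat w$. If there are none, let $\mathcal K$ consist of a nearest $s$-sparse vector. In the empirical norm, the smallest ball containing $\mathcal K$ has radius at most $r$, and its center is a convex combination of points of $\mathcal K$. Draw $B$ points independently from this combination. Let $\bar w$ be their average and $\hat U$ the union of their supports.

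If $w^*\in\mathcal K$, the bias–variance decomposition over the draws gives
$$E\|\bar w-w^*\|_n^2\le(1+1/B)r^2.$$
Otherwise, $\|\bar w-w^*\|_n\le2\|\hat w-w^*\|_n$. By (A.1), this second case has probability $o(1)$, and $E\|\hat w-w^*\|^4=O(\epsilon^2)$. It therefore contributes $o(\epsilon)$ to the expected loss.

Finally, $\ell(\hat U)\le\|\bar w-w^*\|^2/\sigma^2$, so
$$E\ell(\hat U)\le\frac{1+4\eta}{1-\eta}\Big(1+\frac1B\Big)\epsilon+o(\epsilon).$$
Now let $\eta\to0$.

*Part (b).* Let $a^2=1-\sigma^2$ and $G\mid Y\sim N(aY,\sigma^2)$. Put $b=(2-\eta)\sigma\sqrt\epsilon$ and fix $T$. With $Z\sim N(0,I_p)$ independent of $(Y,G)$, define
$$X_j=aG+M(Z_j-\bar Z_T)\quad(j\in T),\qquad X_j=aG+b\sqrt sZ_j\quad(j\notin T),$$
where $\bar Z_T$ is the average over $T$ and $M>0$. This model lies in $\Theta(s,\Delta)$.

If $|S|=s$ and $S\ne T$, then $I(S)\to I(S\setminus T)$ as $M\to\infty$. Also,
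$$e^{-I(S\setminus T)}\ge\sigma^2+\min_u\{a^2(1-u)^2+b^2u^2\}.$$
So, for $M$ large enough, every such $S$ has $\ell(S)\ge((2-\eta)^2-o(1))\epsilon$. It remains to show that $\hat T\ne T$ with probability tending to one.

Let $e\in\mathbb R^n$ have entries $Y_i-aG_i$, so that $\|e\|_2^2=(1+o_P(1))n\sigma^2$. The variables $Y-aG$ and $G$ are uncorrelated. The columns in $T$ span $G$ and $s-1$ independent noise columns. Hence $\mathrm{RSS}(T)=\|e\|_2^2-O_P(s)$.

Let $S$ index the $s$ columns of $Z$ outside $T$ that have the largest inner products with $e$. Let $z$ be their sum divided by $\sqrt s$. By the asymptotics of Gaussian order statistics, $z'e/\|e\|_2=(1+o_P(1))\sqrt{2L}$. The part of $z$ orthogonal to $e$ is standard Gaussian, so $\|z\|_2^2=(1+o_P(1))n$. Thus
$$\mathrm{RSS}(S)\le\|e-bz\|_2^2=\|e\|_2^2-\big(\eta(2-\eta)+o_P(1)\big)\,2\sigma^2L.$$
Since $s=o(L)$, this is smaller than $\mathrm{RSS}(T)$ with probability tending to one. ∎

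## Appendix B. Proof of Theorem 3

Constants in this section may depend on $\eta$ and on the bounds in the assumptions. Since $\Delta^2=o(n)$ and $n\epsilon_*\to\infty$, an additive error $e^{-cn}$ is $o(\epsilon_*)\Phi(-\Delta)$. By (C.3), the conversion errors of Lemma 1 may therefore be ignored.

### B.1 Upper Bound

We show that $\log\{(1+\Delta^2)/(1+\Delta_*^2)\}\le(1+3\eta)\epsilon_*$ for large $n$. If $(1+3\eta)\epsilon\ge\log(1+\Delta^2)$, this follows from $\Delta_*\ge0$.

Otherwise, define $\Delta_2>0$ by $1+\Delta_2^2=(1+\Delta^2)e^{-(1+2\eta)\epsilon}$. Then $\Delta_2$ is bounded away from zero, and
$$\Delta(\hat w)_+^2\ge\Delta_2^2-(1+\Delta^2)\zeta.$$
Using (C.3) when $\Delta(\hat w)\ge0$, and bounding the error by one otherwise, we get
$$\Phi(-\Delta(\hat w))\le\Phi(-\Delta_2)\exp\{C(1+\Delta^2)\zeta\}.$$
By (A.1) and $\Delta^2=o(n)$, the last factor has expectation $1+O((1+\Delta^2)/n)$. A second use of (C.3) gives $\Delta_*^2\ge\Delta_2^2-O((1+\Delta^2)/n)$. The claim follows, because $1+\Delta^2=O(1+\Delta_2^2)$ and $1/n=o(\epsilon)$.

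### B.2 Lower Bound

A nonlinear classifier can use the new point itself to learn about $T$. We control this by coupling the two class distributions under the posterior.

Use the family of §3 with a fixed $\Delta_1\in(0,\sqrt\eta]$. Since $e^\lambda\le(1+\Delta^2)^{1-2\eta}$, equation (3.1) has a solution when $\Delta_1$ is small enough. Let $\Delta_3^2=\Delta_0^2+\Delta_1^2$, the squared separation of $(G_0,G_1)$. By (3.1) and concavity of the logarithm,
$$(1-\eta)\lambda\le\log\frac{1+\Delta^2}{1+\Delta_3^2}\le\lambda.\tag{B.1}$$

We let the classifier see $\mathcal D$ and the full new vector $(G_1,G_0,Z)$. Given $Y=\pm1$, the variable $t=G_0/\sigma_0$ is $N(\pm\Delta_0,1)$, whatever $T$ is. Given also $t$ and $T$,
$$Z\sim N(\rho r_\pm v_T,\ I_p-\rho^2v_Tv_T'),\qquad r_\pm=\pm\sigma_0^{-1}-at.$$

Put $\gamma=(1-\rho^2)/2$ and $\tilde\rho=\rho/\sqrt{1-\gamma}$. We can write $Z=\sqrt{1-\gamma}\,\tilde Z+\sqrt\gamma\,Z_0$. Here $Z_0$ is an independent standard Gaussian vector, and $\tilde Z$ has law $Q_{r_\pm,T}$, where
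$$Q_{r,T}=N(\tilde\rho rv_T,\ I_p-\tilde\rho^2v_Tv_T').$$
Since $\lambda=O(1)$, we have $\gamma\ge c$ and $\tilde\rho^2\le\min\{1-c,2\lambda\}$. Let $Q_r=\sum_S\pi(S)Q_{r,S}$, and let $\mathrm{KL}_r$ be the Kullback–Leibler divergence of $Q_r$ from $N(0,I_p)$.

**Step 1: the posterior mixture is close to a standard Gaussian.** By Mehler's formula, the densities of $Q_{r,S}$ and $Q_{r,T}$ relative to $N(0,I_p)$ have inner product
$$(1-u^2)^{-1/2}\exp\{ur^2/(1+u)\},\qquad u=\tilde\rho^2|S\cap T|/s.$$
This is at most $\exp\{\kappa|S\cap T|/s\}$, with $\kappa=C\lambda(1+r^2)$. Jensen's inequality gives
$$E\,\mathrm{KL}_r\le E\log\sum_S\pi(S)e^{\kappa|S\cap T|/s}\le C\lambda(1+r^2).\tag{B.2}$$

Let $r_n^2=\sqrt{n(1+\Delta^2)}$, which is $o(n)$. If $|r|\le r_n$, then $\kappa=o(L)$. On the event of Lemma 3, the sum in (B.2) is at most
$$e^{\alpha\kappa}+e^{-\alpha\eta L/4}(e^\kappa-1)\le e^{\alpha\kappa}+o(\kappa).$$
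Off that event it is at most $e^\kappa$. Since $\alpha$ is arbitrary,
$$E\,\mathrm{KL}_r=o(\lambda)(1+r^2)\qquad\text{uniformly over }|r|\le r_n.\tag{B.3}$$

**Step 2: coupling.** Talagrand's (1996) transportation inequality states that the squared quadratic Wasserstein distance from any law to $N(0,I_p)$ is at most twice its divergence from $N(0,I_p)$. For fixed $(\mathcal D,t)$, there is therefore a coupling $(\tilde Z_+,\tilde Z_-)$ of $Q_{r_+}$ and $Q_{r_-}$ with
$$E\|\tilde Z_+-\tilde Z_-\|_2^2\le4(\mathrm{KL}_{r_+}+\mathrm{KL}_{r_-}).$$
Given this pair, the two class distributions of $(G_1,Z)$ are Gaussian with a common covariance. Their squared Mahalanobis distance is $4\Delta_1^2+D$, where $D=\gamma^{-1}(1-\gamma)\|\tilde Z_+-\tilde Z_-\|_2^2$.

Define
$$\psi_t(x)=\tfrac12\int\min\{\varphi(t-\Delta_0)\varphi(u),\ \varphi(t+\Delta_0)\varphi(u-\sqrt x)\}\,du.$$
Revealing the pair can only decrease the Bayes error. Hence, given $\mathcal D$, the error of any classifier is at least $\int E\,\psi_t(4\Delta_1^2+D)\,dt$.

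Note that $\int\psi_t(4\Delta_1^2)\,dt=\Phi(-\Delta_3)$. Let $\nu$ be the probability measure with density $\psi_t(4\Delta_1^2)/\Phi(-\Delta_3)$. Lemma 4 below and Jensen's inequality show that the average error is at least
$$\Phi(-\Delta_3)\exp\Big\{-C\int E(\mathrm{KL}_{r_+}+\mathrm{KL}_{r_-})\,\nu(dt)\Big\}.\tag{B.4}$$

**Step 3: conclusion.** The density of $\nu$ is at most $\varphi(t)/\Phi(-\Delta)\le\varphi(t)e^{C(1+\Delta^2)}$. It follows that $\int r_\pm^4\,d\nu\le C(1+\Delta^2)^2$.

Use (B.3) where $|r_\pm|\le r_n$, and (B.2) elsewhere. The integral in (B.4) is then at most
$$o(\lambda)(1+\Delta^2)+C\lambda(1+\Delta^2)^2/r_n^2=o(\lambda)(1+\Delta^2).$$
By (C.3), $\Delta_*^2\le\Delta_3^2+o(\lambda)(1+\Delta^2)$. Together with (B.1) and $\lambda=O(1)$, this yields
$$\log\frac{1+\Delta^2}{1+\Delta_*^2}\ge(1-\eta-o(1))(1-2\eta)\epsilon_*.$$
Letting $\eta\to0$ completes the proof. ∎

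## Appendix C. Technical Results

A beta variable decreases stochastically in its second parameter. For an integer $k\ge1$ and $0\le t<a$, we therefore have
$$E\,\mathrm{Beta}(a,k/2)^{-t}\le E\,\mathrm{Beta}(a,k)^{-t}=\prod_{i=0}^{k-1}\frac{a+i}{a+i-t}\le(1-t/a)^{-k}.\tag{C.1}$$

The standard bounds on Mills' ratio give, for all real $z$,
$$z\le\varphi(z)/\Phi(-z)\le1+z_+.\tag{C.2}$$
Integrating them shows that, for $0\le z_1\le z_2$ and $z_2>0$,
$$\tfrac12(z_2^2-z_1^2)\le\log\frac{\Phi(-z_1)}{\Phi(-z_2)}\le(1+z_2^{-1})(z_2^2-z_1^2).\tag{C.3}$$

**Lemma 4.** *Let $c_1,c_2>0$ and $\psi(x)=\int\min\{c_1\varphi(u),c_2\varphi(u-\sqrt x)\}\,du$. For $x>0$ and $D\ge0$,*
$$\psi(x+D)\ge\psi(x)\exp\Big\{-\Big(\frac14+\frac1{2\sqrt x}\Big)D\Big\}.$$

*Proof.* Put $d=\sqrt x$. The two functions cross at a single point $u_0$. Let $f$ be their common value there. Then
$$\psi=c_1\Phi(-u_0)+c_2\Phi(-(d-u_0)),\qquad\partial\psi/\partial d=-f.$$
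One of $u_0$ and $d-u_0$ is at most $d/2$, so (C.2) gives $\psi\ge f/(1+d/2)$. Hence $-\partial\log\psi/\partial x\le1/4+1/(2\sqrt x)$. Integrate from $x$ to $x+D$. ∎
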